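# Choosing the Smoothing Factor Costs a Logarithm in Stability

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $J_{nh}$ be the $L_1$ error of the kernel estimate on the real line with smoothing factor $h$ and an even, nonnegative, Lipschitz kernel of compact support. For deterministic $h$, its fluctuations are known to be at most of order $1/\sqrt n$. We ask how small they can be for a data-based $H$ whose mean error is within a constant factor of $\inf_h E(J_{nh})$ for every density. The answer is $\log n/\sqrt n$. We construct such an $H$ with

$$\sup_f P\Big(|J_{nH}-E(J_{nH})|>\frac{u\log n}{\sqrt n}\Big)\le 2e^{-cu^2},$$

and we show that for every such $H$ there is a bounded density for which the fluctuations are not $o(\log n/\sqrt n)$. That density can be given a finite moment of any prescribed order below one. When the first moment is finite, our $H$ attains the order $1/\sqrt n$. If smoothing factors may be averaged, the factor $\log n$ can be reduced to $4^{\log^* n}$ for all densities.

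## 1. Introduction

Let $X_1,\dots,X_n$ be independent real random variables with density $f$. The *kernel estimate* and its $L_1$ *error* are

$$f_{nh}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad J_{nh}=\int|f_{nh}-f|,$$

where $K_h(x)=K(x/h)/h$. Throughout, $K$ is an even Lipschitz density vanishing off $[-1,1]$, such as the Epanechnikov kernel. An *automatic* kernel estimate $f_{nH}$ uses a smoothing factor $H=H_n>0$ that is a Borel function of the data. It is *relatively stable* if $J_{nH}/E(J_{nH})\to1$ in probability, and *strongly* so if this holds almost surely.

For deterministic $h$, Devroye (1987, 1988) proved that $\sqrt n\,(J_{nh}-E(J_{nh}))$ has bounded variance and subgaussian tails, uniformly in $f$ and $h$. This justifies judging a kernel estimate by its mean error. But a good $h$ depends upon $f$, so it has to be found from the data. Put

$$M_n=\inf_{h>0}E(J_{nh}),$$

and call $H$ *acceptable* for $f$ if $E(J_{nH})=O(M_n)$. Devroye and Lugosi (1996, 1997) showed that one rule can be acceptable for all densities, with asymptotic constant 3. Our question is how much stability such a rule must give up.

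Theorem 9 of Devroye (1988) appears to settle the matter. It asserts that $J_{nH}-E(J_{nH})=O(\sqrt{\log n/n})$ almost surely for *every* $H$, provided that $\int f\log(1+f)$ and $\int f(x)\log(1+|x|)\,dx$ are finite. As stated, this is not correct. Let $f$ be uniform on $[-1,1]$, and take $H=n^{-1/5}$ if $X_1<0$ and $H=1$ otherwise. Then $J_{nH}$ tends to $0$ or to $\int|K*f-f|>0$, each with probability $1/2$. To locate the difficulty, write $m(h)=E(J_{nh})$ and

$$J_{nH}=\big(J_{nH}-m(H)\big)+m(H).$$

The argument given there, in the proof of Theorem 6, controls the first term but treats the second as a constant. The results for deterministic $h$ are not affected.

One might hope that $m(H)$ matters only for foolish rules like the one above. We show that the bound $\sqrt{\log n/n}$ fails for *every* rule that is acceptable for all densities, and we find the order that replaces it.

We know of no earlier distribution-free answer in either direction. The central limit theory of Giné, Mason and Zaitsev (2003) concerns deterministic $h$. Bounds that are uniform in $h$, such as those of Einmahl and Mason (2005), say nothing about $m(H)$. Hall and Marron (1987) bound from below the noise in $H$ itself, for smooth densities and the $L_2$ error. Chakraborty, Luo and Barber (2026) study the minimax cost of limiting the influence of one observation on an estimator. Our lower bound assumes less, namely only that the error is concentrated.

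## 2. Main Results

We write $\|\cdot\|$ for the $L_1$ norm, or the total variation norm of a measure. Positive constants $c,C$ depend upon $K$ only, while $c_f,C_f$ may also depend upon $f$. Their values may change from line to line. Let $n\ge3$, and set

$$\rho_n=\frac{\log n}{\sqrt n},\qquad \tau(h)=\rho_nh^{-1/4}.$$

Our rule compares estimates in pairs, in the manner of Lepski (1990) and Goldenshluger and Lepski (2011). With $s\le t$ and all arguments in $[1/n,1]$, define

$$V(h)=\tau(h)+\int\min\Big(f_{nh},\sqrt{\frac{f_{nh}}{nh}}\Big),\qquad \Delta(s,t)=\frac{\|f_{ns}-f_{nt}\|}{1-s/t+1/n},$$

$$B(h)=\max_{s\le t\le h}\big(\Delta(s,t)-\kappa V(s)\big)_+,\qquad W_\lambda(h)=\min_{s\le h}\,(s/h)^\lambda V(s),$$

and $W=W_{1/\log n}+W_{1/4}$. The constant $\kappa$ depends upon $K$ only and is fixed in Section 4. One can think of $B$ as measuring the bias, and of $W$ as measuring the variation, with a guaranteed rate of decrease. Both are continuous, $B$ is nondecreasing with $B(1/n)=0$, and $W$ is positive and decreasing. Let

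$$H^*=\max\{h\in[1/n,1]:\ B(h)\le W(h)\}.$$

**Theorem 1.** *For every density $f$,*

$$\limsup_{n\to\infty}\frac{E(J_{nH^*})}{M_n}\le C .$$

*Changing one observation moves $f_{nH^*}$ by at most $C\log n/n$ in $L_1$, and for all $u>0$,*

$$\sup_fP\big(|J_{nH^*}-E(J_{nH^*})|>u\rho_n\big)\le2e^{-cu^2}.$$

*The estimate is strongly relatively stable for every density.*

For the same rule, the logarithm disappears when the tails are no heavier than those of the Cauchy density.

**Theorem 2.** *Assume that $P(|X_1|>t)=O(1/t)$, as is the case when $E|X_1|<\infty$. For all large $n$ and all $u\ge1$,*

$$P\big(\sqrt n\,|J_{nH^*}-E(J_{nH^*})|>u\big)\le2e^{-c_fu^2}+8n^{-5/2}.$$

*In particular, $\operatorname{var}(J_{nH^*})=O(1/n)$, and $J_{nH^*}-E(J_{nH^*})=O(\sqrt{\log n/n})$ almost surely.*

Our principal result is that neither the logarithm in Theorem 1 nor the order of the moment in Theorem 2 can be improved, whatever the rule. For $0<p<1$, let $\mathcal F_p$ be the set of densities with $f\le1$ and $\int|x|^pf<\infty$. It is a complete metric space under the distance $\int(1+|x|^p)|f-g|$.

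**Theorem 3.** *Consider any automatic kernel estimate, and let $0<p<1$. The densities $f$ having both of the following properties form a set of the first category in $\mathcal F_p$:*

(A) $E(J_{nH})=O(M_n)$;

(B) *there are constants $a_n$ such that $(J_{nH}-a_n)/\rho_n\to0$ in probability.*

*In particular, if $H$ is acceptable for every $f\in\mathcal F_p$, then* (B) *fails on a dense subset of $\mathcal F_p$, and there*

$$\limsup_{n\to\infty}\frac{n}{\log^2n}\operatorname{var}(J_{nH})>0 .$$

The constant in (A) may depend upon $f$. Every member of $\mathcal F_p$ satisfies the two integrability conditions quoted in the introduction.

Informally, the logarithm arises as follows. For a heavy-tailed density with optimal error about $r$, the nearly optimal smoothing factors can fill an interval whose endpoints differ by a power of $n$. A perturbation of $f$ of size $O(r)$ then drives every acceptable rule from one end to the other. The sample can distinguish only about $r\sqrt n$ stages of this perturbation, so at some stage $\log H$ is uncertain by $\log n/(r\sqrt n)$. A second perturbation, too fine to be detected, makes the error vary at rate $r$ per unit of $\log H$ at just that place.

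The constant $C$ in Theorem 1 is not optimized. We do not know whether the constant 3 is compatible with fluctuations of order $\rho_n$.

## 3. Some Lemmas

The arguments in this section are of a familiar kind, and are included to obtain the exact forms we need. Lemma 1 is a comparison theorem in the sense of Shapiro (1968). Lemmas 2–4 follow the approach of Devroye and Györfi (1985), and Lemma 5 is the discretization argument of Devroye (1988).

For an integrable function $f$, let

$$\omega(h)=\omega_f(h)=\sup_{0\le t\le h}\|f(\cdot+t)-2f+f(\cdot-t)\|.$$

This is a seminorm in $f$, it is nondecreasing in $h$, and $\omega(jh)\le j^2\omega(h)$ for positive integers $j$. For a density, $\omega(1)>0$, so $\omega(h)\ge c_fh^2$ when $h\le1$.

**Lemma 1.** *Let $\nu$ be an even finite signed measure on $[-1,1]$ of total mass zero, and let $\nu_h$ be its dilation by $h$. Then $\|\nu_h*f\|\le\frac12\|\nu\|\,\omega(h)$. Conversely, $\omega(h)\le C\|K_h*f-f\|$.*

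*Proof of Lemma 1.* The first claim follows from

$$\nu_h*f=\tfrac12\int\big(f(\cdot+hu)-2f+f(\cdot-hu)\big)\,\nu(du).$$

For the second we may take $h=1$. The function $U_\nu(x)=-\int(x-u)_+\,\nu(du)$ vanishes off $[-1,1]$ and is bounded by $2\|\nu\|$. The Fourier transform of $\nu+U_\nu$ is $\hat\nu(\xi)(1+\xi^{-2})$. For $\nu_0=\delta_0-K$ this transform is positive everywhere, with value $\frac12\int u^2K$ at the origin.

Wiener's lemma states that $\delta_0+\varphi$, with $\varphi\in L_1$, has a convolution inverse of the same form when $1+\hat\varphi$ has no real zero. Let $\alpha$ be the inverse of $\nu_0+U_{\nu_0}$. Comparing transforms gives $\nu=(\nu+U_\nu)*\alpha*\nu_0$. Apply this to $\nu=\delta_t-2\delta_0+\delta_{-t}$, $0\le t\le1$. □

The function $\psi(z)=\min(z,\sqrt{z/n})$ is increasing, concave, subadditive and 1-Lipschitz. For a finite measure, or a nonnegative integrable function, $\mu$, put

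$$\Psi_\mu(h)=\frac1h\int\psi\big(\mu[x-h,x+h]\big)\,dx .$$

This is monotone and subadditive in $\mu$, and at most $2\|\mu\|$. Let $\mu_n$ be the empirical measure, and write $\Psi=\Psi_f$ and $\Phi=\omega+\Psi$.

**Lemma 2.**

(a) $\Psi_\mu(h)\le2\Psi_\mu(s)$ *for* $s\le h$.

(b) $c\,\Psi_{\mu_n}\le V-\tau\le C\,\Psi_{\mu_n}$.

(c) $\Psi/\sqrt2\le E(\Psi_{\mu_n})\le\Psi$.

(d) $\Psi(h)\ge(nh)^{-1/2}\int\min(f,\sqrt f)$ *for* $h\ge1/n$.

*Proof of Lemma 2.* For (a), cover $[x-h,x+h]$ by at most $2h/s$ intervals of length $2s$ at fixed offsets from $x$, and use subadditivity.

For (b), note that $V(h)-\tau(h)=h^{-1}\int\psi(hf_{nh})$. There are $x_0$ and $a\in(0,1)$ with

$$aI_{[x_0-a,\,x_0+a]}\le K\le\|K\|_\infty I_{[-1,1]}.\tag{1}$$

Hence $a^2\Psi_{\mu_n}(ah)\le V(h)-\tau(h)\le C\Psi_{\mu_n}(h)$, and (a) applies.

For (c), let $N$ be binomial $(n,z)$, so that $\psi(N/n)=\sqrt N/n$. The upper bound is Jensen's inequality. By Hölder's inequality,

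$$E\sqrt N\ge\frac{(EN)^{3/2}}{(EN^2)^{1/2}}\ge\frac{nz}{\sqrt{1+nz}}\ge\frac{n\psi(z)}{\sqrt2}.$$

Finally, Jensen's inequality gives $\Psi(h)\ge h^{-1}\int\psi(2hf)\ge\int\min(f,\sqrt{f/(nh)})$, which implies (d). □

**Lemma 3.** *For all densities, all $h>0$ and all $0<s\le t$,*

$$c\,\Phi(h)-n^{-1/2}\le E(J_{nh})\le C\Phi(h),$$

$$E\|f_{ns}-f_{nt}\|\le C(1-s/t)\big(\omega(t)+\Psi(s)\big),\qquad \|K_s-K_t\|\le C(1-s/t).$$

*Proof of Lemma 3.* Let $L$ be bounded and vanish off $[-1,1]$. Bounding the first absolute moment and the variance at each point gives

$$E\|L_h*(\mu_n-f)\|\le2\|L\|_\infty\Psi(h).$$

With $L=K$ and Lemma 1, this proves the upper bound for $E(J_{nh})$. When $s\ge t/2$, the last two claims follow by taking $L=K_{s/t}-K$, for which $\|L\|_\infty\le C(1-s/t)$, and using Lemmas 1 and 2(a). When $s<t/2$, they follow from the triangle inequality.

For the lower bound, $E(J_{nh})\ge\|K_h*f-f\|\ge c\,\omega(h)$, and so $E\|f_{nh}-K_h*f\|\le2E(J_{nh})$. With independent random signs $\epsilon_i$, symmetrization yields

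$$E\Big\|\frac1n\sum_i\epsilon_iK_h(\cdot-X_i)\Big\|\le4E(J_{nh})+n^{-1/2}.$$

By Khinchine's inequality and (1), the left side is at least $cE(\Psi_{\mu_n}(ah))\ge c\Psi(h)$. □

**Lemma 4.** *Let $R_n=\inf_{1/n\le h\le1}(\Phi(h)+\tau(h))$. For each density and all large $n$, $R_n\le CM_n$ and $M_n\ge c_fn^{-2/5}$.*

*Proof of Lemma 4.* Off $[1/n,1]$ we have $\Phi\ge c_f$, by Lemma 2(a), (d) and $\omega(1)>0$. Since $M_n\to0$ (Devroye, 1983), Lemma 3 shows that these $h$ can eventually be ignored in $M_n$. On $[1/n,1]$, taking weighted geometric means,

$$\Phi(h)\ge c_f\big(h^2+(nh)^{-1/2}\big)\ge c_f\max\big(n^{-2/5},\,n^{-9/20}h^{-1/4}\big).$$

Thus $\tau$ and $n^{-1/2}$ are uniformly $o(\Phi)$ there. Apply Lemma 3 again. □

We use the *bounded difference inequality* (McDiarmid, 1989): if $F$ changes by at most $a$ when one of its $n$ independent arguments is changed, then $P(|F-EF|>t)\le2e^{-2t^2/(na^2)}$.

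**Lemma 5.** *For $n\ge n_0(K)$ and every density, there is an event $\Omega_n$ of probability at least $1-n^{-4}$ on which all of the following are within $\rho_n$ of their means: $J_{nh}$ for $n^{-2}\le h\le n$; $V(h)$ and $\Delta(s,t)$ on their domains; and $\mu_n(I)$ for all intervals $I$, bounded or not.*

*Proof of Lemma 5.* Changing one observation changes $J_{nh}$ and $V(h)$ by at most $2/n$. By Lemma 3, it changes $\Delta(s,t)$ by at most $C/n$. A deviation of $\rho_n/2$ thus has probability at most $2e^{-c\log^2n}$ for each fixed argument. The three functions are Lipschitz, with constant $Cn$, in the logarithms of their arguments. A union bound over a logarithmic grid of mesh $n^{-2}$ therefore suffices.

For intervals, use the fact that the empirical distribution function is farther than $t$ from the true one, in the supremum norm, with probability at most $2e^{-2nt^2}$ (Massart, 1990). □

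## 4. Proofs of Theorems 1 and 2

In this section $H=H^*$, and all smoothing factors lie in $[1/n,1]$. Since $V\ge\tau\ge\rho_n$, Lemmas 2, 3 and 5 show that on $\Omega_n$,

$$c\Psi(h)\le V(h)\le C\big(\Psi(h)+\tau(h)\big),\qquad J_{nh}\le C\big(\omega(h)+V(h)\big).\tag{2}$$

They also show that $\Delta(s,t)\le\kappa(\omega(t)+V(s))$ on $\Omega_n$, for a constant $\kappa$ depending upon $K$ only. This is our choice of $\kappa$. It gives

$$B(h)\le\kappa\,\omega(h)\quad\text{on }\Omega_n.\tag{3}$$

Two further facts hold for every sample. By Lemma 2(a), (b), $V(h)\le CV(s)$ when $s\le h$. As $(s/h)^{1/\log n}\ge1/e$, it follows that

$$V(h)\le CW_{1/\log n}(h).\tag{4}$$

Also, $B(H)\le W(H)\le2V(s)$ for $s\le H$, so that

$$\|f_{ns}-f_{nH}\|\le(\kappa+2)\,(1-s/H+1/n)\,V(s),\qquad s\le H.\tag{5}$$

*Proof of Theorem 1.* Fix $h$ and work on $\Omega_n$. If $H\ge h$, then $J_{nH}\le J_{nh}+CV(h)$ by (5). If $H<h$, then $H<1$, so $W(H)=B(H)$. In that case (3) and (4) give $V(H)\le C\omega(h)$, and (2) gives $J_{nH}\le C\omega(h)$. In both cases $J_{nH}\le C(\Phi(h)+\tau(h))$. Hence $E(J_{nH})\le CR_n+2n^{-4}$, and Lemma 4 proves the first claim.

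Next take two samples that differ in one point. Mark the quantities of one of them by primes, in such a way that $H\le H'$. The functions $V,B,W$ differ from their primed versions by at most $C/n$. If $H<H'$, then

$$W(H)=B(H)\le B(H')\le B'(H')+\frac Cn\le W'(H')+\frac Cn\le W(H')+\frac{2C}n .$$

For both values of $\lambda$ we have $W_\lambda(H')\le(H/H')^\lambda W_\lambda(H)$, and $1-x^\lambda\ge\lambda(1-x)$ on $[0,1]$. Consequently

$$\lambda\,(1-H/H')\,W_\lambda(H)\le C/n,$$

which is also true if $H=H'$. Apply (5) to the primed sample with $s=H$, and note that $V'(H)\le V(H)+2/n\le C$. We obtain

$$\|f_{nH}-f'_{nH'}\|\le\frac2n+\|f'_{nH}-f'_{nH'}\|\le\frac Cn\Big(1+\frac{V(H)}{\lambda W_\lambda(H)}\Big),\qquad\lambda\in\Big\{\frac1{\log n},\frac14\Big\}.\tag{6}$$

For $\lambda=1/\log n$ this is at most $C\log n/n$, by (4). The exponential bound now follows from the bounded difference inequality.

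By the Borel–Cantelli lemma, $J_{nH}-E(J_{nH})=O(\rho_n\log n)$ almost surely. On $\Omega_n$ we have $J_{nH}\ge M_n-\rho_n$, so $E(J_{nH})\ge c_fn^{-2/5}$ for large $n$. This proves strong relative stability. □

*Proof of Theorem 2.* We first show that

$$V(H)\le C_fW_{1/4}(H)\quad\text{on }\Omega_n.\tag{7}$$

Fix $s\le H$ and put $v=V(s)$. By (2) and Lemma 2(d), $1/(ns)\le C_fv^2$. Let

$$g=f_{ns}I_{[f_{ns}>1/(ns)]},\qquad \varphi=(f_{nH}-g)_+ .$$

The definition of $V$ gives $\|f_{ns}-g\|\le v$ and $\int\sqrt{g/(ns)}\le v$. Hence $\|\varphi\|\le Cv$ by (5). Since $\varphi\le f_{nH}\le g+\varphi$, for every $t>0$,

$$\begin{aligned}V(H)-\tau(H)&\le\int\sqrt{\frac g{nH}}+\int_{|x|\le t}\sqrt{\frac\varphi{nH}}+\int_{|x|>t}f_{nH}\\&\le v\sqrt{\frac sH}+C\sqrt{\frac{tv}{nH}}+\frac{C_f}t+\rho_n .\end{aligned}$$

Here we used the Cauchy–Schwarz inequality and $\int_{|x|>t}f_{nH}\le\mu_n\{|x|+1>t\}$. With $t=(nH/v)^{1/3}$, the two middle terms are at most

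$$C_f\Big(\frac v{nH}\Big)^{1/3}\le C_f\Big(\frac sH\Big)^{1/3}v.$$

Moreover $\rho_n\le\tau(H)\le(s/H)^{1/4}v$. So $V(H)\le C_f(s/H)^{1/4}V(s)$, which is (7).

By (6) and (7), if two samples in $\Omega_n$ differ in one point, their errors differ by at most $a=C_f/n$. Let $J=J_{nH}$, and let $J^{(i)}$ be the error when $X_i$ is replaced by an independent copy. Then $J-EJ=\sum_iZ_i$, where

$$Z_i=E(J-J^{(i)}\mid X_1,\dots,X_i).$$

Define $\tilde Z_i$ in the same way after clipping $J-J^{(i)}$ to $[-a,a]$. Exchanging $X_i$ and its copy reverses the sign of the clipped difference. Hence the $\tilde Z_i$ are martingale differences bounded by $a$, and $E|Z_i-\tilde Z_i|\le4n^{-4}$.

Azuma's (1967) inequality gives $P(|\sum\tilde Z_i|>t)\le2e^{-t^2/(2na^2)}$. Markov's inequality gives $P(\sum|Z_i-\tilde Z_i|>t)\le4n^{-3}/t$. Take $t=u/(2\sqrt n)$. The last two claims follow by integration, using $0\le J\le2$, and by the Borel–Cantelli lemma. □

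## 5. Proof of Theorem 3

In this section a prime on a random variable denotes an independent copy. Let $G_n(A,\varepsilon)$ be the set of $f\in\mathcal F_p$ for which

$$E(J_{nH})\le AM_n\qquad\text{and}\qquad P\big(|J_{nH}-J'_{nH}|>\varepsilon\rho_n\big)\le\varepsilon.\tag{8}$$

This set is closed. Indeed, when densities converge in $L_1$, the laws of the sample converge in total variation, and the errors converge uniformly in the data and in $h$.

For every integer $A\ge1$ we will find $\varepsilon=\varepsilon(A,K,p)>0$ such that no nonempty open set lies in $G_n(A,\varepsilon)$ for all large $n$. The sets $\bigcap_{n\ge N}G_n(A,\varepsilon)$ are then nowhere dense. Their union over $A$ and $N$ contains every $f$ satisfying (A) and (B). This proves the first claim, and the second follows from Baire's theorem and Chebyshev's inequality.

Suppose, then, that a nonempty open set $U$ lies in $G_n(A,\varepsilon)$ for all large $n$. We use a constant $D\ge\max(10,6\|K\|_\infty)$, chosen in Step 2 in terms of $A$ and $K$. The number $\varepsilon<1/8$ is chosen in Step 5 in terms of $D$, $K$ and $p$. Neither depends upon $U$.

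*Step 1. A path of densities.* The set $U$ contains a compactly supported step density $g$ with dyadic rational breakpoints and $\sup g<1$. Let $\gamma$ be the sum of the absolute jumps of $g$, and let $I$ be an interval on which $g$ is a positive constant. From now on $n$ is large. The symbols $o$ and $O$ refer to $n\to\infty$ with $g,D,\varepsilon$ fixed, and are uniform in the other parameters. Put

$$\theta=\frac{1-p}{50},\quad r=n^{-1/3+\theta},\quad h_0=\frac r\gamma,\quad k=\lfloor n^{2\theta}\rfloor,\quad \ell=\frac{nrh_0}D .$$

Let $w$ be the power of two in $(n^{-1/3}/2,\,n^{-1/3}]$, and spread points $x_1,\dots,x_k$ evenly over the middle third of $I$. Define a row of spikes, a tail and an oscillation by

$$S=\frac r{kw}\sum_{j=1}^kI_{[x_j,\,x_j+w]},\qquad T=\frac{Dr}\ell I_{[\ell,\,2\ell]},\qquad\chi(x)=(-1)^{\lfloor x/w\rfloor},$$

and let

$$f^\beta=\big(1-(D+1)r\big)\,g\,(1+\beta\chi)+S+T,\qquad0\le\beta\le D^2r .$$

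We have $\int g\chi=0$ and $\sup|f^\beta-g|=o(1)$. Since $\ell$ is of order $n^{1/3+2\theta}$,

$$\int|x|^pT=O\big(n^{-(1-p)/3+3\theta}\big)=o(1).$$

This is where $p<1$ is needed. It follows that every $f^\beta$ lies in $U$. Write $P_\beta$ and $\Phi_\beta$ for the law of the sample and the function $\Phi$ under $f^\beta$.

*Step 2. Where an acceptable rule must be.* For $h\le n^{-1/4}$, direct computation gives

$$\omega_g(h)=\frac{2rh}{h_0},\quad\omega_S(h)\le4r,\quad\omega_T(h)=o(r),\quad\omega_{g\chi}(h)\le4\min\Big(1,\frac hw\Big),\quad\omega_{g\chi}(w)=4,$$

$$\Psi_{2g}(h)=O\big((nh)^{-1/2}\big),\quad\Psi_S(h)\le2r,\quad\Psi_T(h)=(1+o(1))\,r\min\Big(2D,\sqrt{2h_0/h}\Big).$$

As $(nw)^{-1/2}=o(r)$ and $w=o(h_0)$, we get

$$\Phi_0(h_0)\le10r,\qquad\Phi_\beta(w/D)\le7Dr\quad\text{for all }\beta.\tag{9}$$

Let $\mathcal H=[n^{-1/3-3\theta},\,n^{-1/3+2\theta}]$. The same formulas, the monotonicity of $\omega$ and Lemma 2(a), (d) give

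$$\begin{aligned}&\Phi_0(h)\ge Dr/2&&\text{for }h\notin[h_0/D^2,\,Dh_0],\\&\Phi_{D^2r}(h)\ge D^2r&&\text{for }h\ge w,\\&\Phi_\beta(h)/r\to\infty&&\text{uniformly in }\beta\text{ and }h\notin\mathcal H.\end{aligned}\tag{10}$$

The first line uses $\Psi_T$ for small $h$ and $\omega_g$ for large $h$. The second uses $\omega_{g\chi}(w)$. The third uses Lemma 2(d) with $f^\beta\ge g/2$ for small $h$, and $\omega_g$ for large $h$.

On the event $\Omega_n$ for $f^\beta$, we have $\Phi_\beta(h)\le C(J_{nh}+\rho_n)$ for all $h>0$. For $n^{-2}\le h\le n$ this follows from Lemmas 3 and 5. For other $h$, either $f_{nh}$ lives on a set of measure at most $2/n$, or $f_{nh}\le\|K\|_\infty/n$. In both cases $J_{nh}\ge1/2$, whereas $\Phi_\beta\le6$.

By (8), Lemma 3 and Markov's inequality, there is thus an event $\Gamma_\beta\subset\Omega_n$ with $P_\beta(\Gamma_\beta)\ge4/5$ on which

$$\Phi_\beta(H)\le CA\inf_h\Phi_\beta(h)+o(r).$$

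Take $D$ to be a sufficiently large multiple of $A$. Then (9) and (10) show that on $\Gamma_\beta$,

$$H\in\mathcal H;\qquad h_0/D^2\le H\le Dh_0\ \text{ if }\beta=0;\qquad H<w\ \text{ if }\beta=D^2r.\tag{11}$$

So $H$ must shrink by a factor of order $n^\theta$ along the path. We will show that the second condition in (8) does not let it move that far.

*Step 3. Perturbations that the sample cannot see.* Such perturbations are familiar from theorems on slow convergence (Devroye and Györfi, 1985, Chap. 4). Here we use them to make the error record the value of $H$. Put

$$\sigma_s=\frac rk\sum_{j=1}^kK_s(\cdot-x_j),\qquad\mathcal S=[n^{-1/3+\theta/2},\,n^{-1/3+2\theta}].$$

For $s\in\mathcal H$ the summands have disjoint supports inside $I$. For $s\in\mathcal S$ we have $\sup\sigma_s=o(1)$. Since $K$ is even, the functions

$$f^{\beta,s,m}(x)=f^\beta(x)+\frac rk\sum_{j=1}^kK_s(x-x_j)\operatorname{sign}\sin\big(m(x-x_j)\big),\qquad s\in\mathcal S,\ m\ge1,$$

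are densities. They lie in $U$ and are at most $2f^\beta$.

Fix $n,\beta,s$ and let $m\to\infty$. Let $Q_m$ and $Q$ be the laws of two independent samples from $f^{\beta,s,m}$ and from $f^\beta$. The square waves tend to zero when integrated against any $L_1$ function. Therefore $Q_m\to Q$ on rectangles, and hence on all Borel sets because $Q_m\le4^nQ$. For the same reason, and because $\frac12(|a-b|+|a+b|)=\max(|a|,|b|)$, we have for every fixed sample

$$\|f_{nH}-f^{\beta,s,m}\|\to Z:=\int\max\big(|f_{nH}-f^\beta|,\ \sigma_s\big).$$

Let $F_m$ be the absolute difference of the errors of the two samples with respect to $f^{\beta,s,m}$, and let $F=|Z-Z'|$. Then $F_m\to F$ pointwise. By (8),

$$Q_m(F>\varepsilon\rho_n)\le\varepsilon+4^nQ(F>\varepsilon\rho_n\ge F_m).$$

In the limit, $Q(F>\varepsilon\rho_n)\le\varepsilon$. Now set

$$Y_{\beta,s}=\frac{Z-\|f_{nH}-f^\beta\|}r=\frac1r\int\big(\sigma_s-|f_{nH}-f^\beta|\big)_+ .$$

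Using (8) for $f^\beta$ as well, two independent copies of $Y_{\beta,s}$ differ by more than $2\varepsilon\rho_n/r$ with probability at most $2\varepsilon$. By Fubini's theorem, there is a number $y(\beta,s)$ such that

$$P_\beta\big(|Y_{\beta,s}-y(\beta,s)|>2\varepsilon\rho_n/r\big)\le2\varepsilon.\tag{12}$$

These numbers vary slowly with $\beta$. Let $|\beta-\tilde\beta|\le1/(2\sqrt n)$. The chi-square divergence between $f^\beta$ and $f^{\tilde\beta}$ is at most $2(\beta-\tilde\beta)^2$. So the Kullback–Leibler divergence between $P_\beta$ and $P_{\tilde\beta}$ is at most $1/2$, and by Pinsker's inequality these laws differ by at most $1/2$ on every event.

As $4\varepsilon<1/2$, some sample avoids the exceptional events in (12) for both $\beta$ and $\tilde\beta$. On every sample, $|Y_{\beta,s}-Y_{\tilde\beta,s}|\le|\beta-\tilde\beta|/r\le\varepsilon\rho_n/r$. Hence $|y(\beta,s)-y(\tilde\beta,s)|\le5\varepsilon\rho_n/r$. Adding such steps, we obtain for all $\beta,\tilde\beta\in[0,D^2r]$ and $s\in\mathcal S$,

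$$|y(\beta,s)-y(\tilde\beta,s)|\le10\,\varepsilon\log n\,\frac{|\beta-\tilde\beta|}r+o(1).\tag{13}$$

*Step 4. The numbers $y(\beta,s)$ locate $H$.* Let $d(s,h)=\int(K_s-K_h)_+$. We claim that

$$Y_{\beta,s}=d(s,H)+o(1)\quad\text{on }\Gamma_\beta,\text{ for }s\in\mathcal S.\tag{14}$$

Put $u=n^{-1/3+\theta/4}$, and define

$$L=\bigcup_j[x_j-s,x_j+s],\qquad N=\bigcup_j[x_j-2u,x_j+2u].$$

The set $L$ carries $\sigma_s$ and has length $O(n^{-1/3+4\theta})$. The set $N$ can be neglected, because $\int_N\sigma_s=O(ru/s)=o(r)$. On $L\setminus N$ the spikes vanish and $g$ is constant within distance $H$. Therefore, on that set,

$$f_{nH}-f^\beta=K_H*S+O(\beta)+\big(f_{nH}-K_H*f^\beta\big).$$

By integration by parts and Lemma 5, the last term is at most $C\rho_n/H$ in absolute value. Since $H\in\mathcal H$, its $L_1$ norm over $L$ is $O(n^{-1/2+7\theta}\log n)=o(r)$. The term $O(\beta)$ also contributes $o(r)$.

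If $H\ge u$, then $\|K_H*S-\sigma_H\|\le Crw/H=o(r)$. If $H<u$, both $K_H*S$ and $\sigma_H$ vanish off $N$. In either case

$$rY_{\beta,s}=\int(\sigma_s-\sigma_H)_++o(r)=r\,d(s,H)+o(r).$$

This is (14). Together with (12), it gives

$$P_\beta\big(\Gamma_\beta\cap[\,|d(s,H)-y(\beta,s)|>1/8\,]\big)\le2\varepsilon,\qquad s\in\mathcal S.\tag{15}$$

We need two properties of $d$. By Lemma 3, $d(s,h)\le C|\log(s/h)|$. Also,

$$1-d(s,h)=\int\min(K_s,K_h)\le2\|K\|_\infty\min(s/h,h/s),$$

so $d(s,h)\le5/8$ implies $s/D\le h\le Ds$.

*Step 5. The contradiction.* Say that $\beta$ *has level* $z$ if

$$P_\beta\big(\Gamma_\beta\cap[z\le H\le D^3z]\big)\ge1/2.$$

Suppose that $\beta$ has a level $z\ge n^{-1/3+\theta/2}$, and that $|\tilde\beta-\beta|\le r/(50\varepsilon\log n)$. We show that $\tilde\beta$ has a level at least $z/D$.

The interval $[z,D^3z]\cap\mathcal H$ lies in $\mathcal S$. It is covered by $m_0=m_0(D,K)$ sets $\{h:d(s,h)\le1/8\}$ whose centers $s$ belong to it. For one such $s$,

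$$P_\beta\big(\Gamma_\beta\cap[d(s,H)\le1/8]\big)\ge1/(2m_0).$$

Require $\varepsilon<1/(4m_0)$. Then (15) gives $y(\beta,s)\le1/4$, and (13) gives $y(\tilde\beta,s)\le1/2$. By (15) again,

$$P_{\tilde\beta}\big(\Gamma_{\tilde\beta}\cap[d(s,H)\le5/8]\big)\ge4/5-2\varepsilon\ge1/2 .$$

So $\tilde\beta$ has level $s/D\ge z/D$, as asserted.

By (11), $\beta=0$ has level $h_0/D^2$. We can reach $\beta=D^2r$ in $q=\lceil50D^2\varepsilon\log n\rceil$ moves of the permitted size. Require finally that $50D^2\varepsilon\log D\le\theta/3$. Then

$$h_0D^{-2-q}\ge\frac{n^{-1/3+2\theta/3}}{\gamma D^3}\ge n^{-1/3+\theta/2}$$

for large $n$, so the argument applies at every move. Thus $\beta=D^2r$ has a level greater than $w$. This contradicts (11). □

## 6. Averages of Kernel Estimates

Theorem 3 concerns estimates that commit themselves to one smoothing factor. Almost all of the cost comes from that commitment. Let $\log^*n$ be the number of times that $\log_2$ must be applied to $n$ to obtain a number at most one.

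**Theorem 4.** *There are data-based weights $\pi_j\ge0$, $0\le j\le\log_2n$, with sum one, such that $\bar f_n=\sum_j\pi_jf_{n,2^{-j}}$ and its error $\bar J_n=\|\bar f_n-f\|$ have the following properties. For every density, $\limsup E(\bar J_n)/M_n\le C$. Changing one observation moves $\bar f_n$ by at most $C4^{\log^*n}/n$ in $L_1$. Consequently, for $u>0$,*

$$\sup_fP\Big(|\bar J_n-E(\bar J_n)|>\frac{u\,4^{\log^*n}}{\sqrt n}\Big)\le2e^{-cu^2}.$$

The factor $4^{\log^*n}$ grows more slowly than any fixed iterate of the logarithm. We do not know whether it can be replaced by a constant.

## 7. Proof of Theorem 4

We need a Lipschitz way of choosing a near-minimizer of a sequence that first decreases and then increases. The recursion below, on the logarithm of the length of a sublevel set, is adapted from the work of Beimel, Nissim and Stemmer (2016) on differential privacy.

Let $\mathcal Q_m$ be the set of $q:\mathbb Z\to[0,1]$ such that $\min q=0$, $q=1$ off $\{0,\dots,m\}$, and $\{q<t\}$ is an interval of integers for every $t\in(0,1]$.

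**Lemma 6.** *For $m\ge1$, one can assign to each $q\in\mathcal Q_m$ a probability vector $\pi(q)$ carried by $\{q<1\}$, in such a way that*

$$\|\pi(q)-\pi(q')\|_1\le C4^{\log^*m}\|q-q'\|_\infty .$$

*Proof of Lemma 6.* We construct the maps by induction, and call their Lipschitz constants $\Lambda(m)$. For $m=1$, take $\pi$ proportional to $1-q$.

Let $m\ge2$ and $\tilde m=\lceil\log_2m\rceil<m$. Let $t_l$ be the $2^l$-th smallest value of $q$, counted with multiplicity. The $t_l$ are nondecreasing in $l$ and 1-Lipschitz in $q$, with $t_0=0$ and $t_{\tilde m+1}=1$. Hence

$$\tilde q_l=\min\big(1,\ 4\max(0,\ t_l-\tfrac12,\ \tfrac12-t_{l+1})\big),\qquad0\le l\le\tilde m,$$

defines a 4-Lipschitz map from $\mathcal Q_m$ to $\mathcal Q_{\tilde m}$.

Suppose that $\tilde q_l<1$. Then $\{q<3/4\}$ has at least $2^l$ points, and $\{q<1/4\}$ has fewer than $2^{l+1}$. For multiples $j$ of $2^l$, put

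$$u_j=(1-q_j)\Big(\tfrac14-\min_{|i-j|\le2^l}q_i\Big)_+,$$

and let $u_j=0$ for other $j$. At most four of the $u_j$ are nonzero. Moreover, $\{q<3/4\}$ contains $2^l$ consecutive integers among which is a zero of $q$. One of these integers is a multiple $j$ of $2^l$, and there $u_j\ge1/16$. It follows that $\pi^l(q)=u/\sum_ju_j$ is carried by $\{q<1\}$, and is Lipschitz with an absolute constant on the set where $\tilde q_l<1$.

Let $\tilde\pi$ be the vector assigned to $\tilde q$, and set $\pi(q)=\sum_l\tilde\pi_l\,\pi^l(q)$, the sum being over $l$ with $\tilde\pi_l>0$. Then

$$\|\pi(q)-\pi(q')\|_1\le\|\tilde\pi-\tilde\pi'\|_1+\sum_l\min(\tilde\pi_l,\tilde\pi'_l)\,\|\pi^l(q)-\pi^l(q')\|_1 .$$

Thus $\Lambda(m)\le4\Lambda(\tilde m)+C$. Since $\log^*\tilde m=\log^*m-1$, the lemma follows. □

*Proof of Theorem 4.* For $0\le j\le m=\lfloor\log_2n\rfloor$, let $h_j=2^{-j}$ and $Q_j=\max(B(h_j),W(h_j))$. Let the minimum $Q_*$ of the $Q_j$ be attained at $j_*$. By the definition of $B$ and (4),

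$$\|f_{nh_i}-f_{nh_j}\|\le C(Q_i+Q_j).\tag{16}$$

Since $B$ and $W$ are monotone in opposite directions, $q_j=\min(1,\log(Q_j/Q_*))$ defines a member of $\mathcal Q_m$. Take $\pi=\pi(q)$.

The weights are carried by $\{j:Q_j<eQ_*\}$, so $\|\bar f_n-f_{nh_j}\|\le CQ_j$ for every $j$. On $\Omega_n$, (2) and (3) then give $\bar J_n\le C(\Phi(h_j)+\tau(h_j))$ for every $j$. For $h\in[1/n,1]$ there is an $h_j\in[h,2h)$, and it satisfies $\Phi(h_j)+\tau(h_j)\le4(\Phi(h)+\tau(h))$. Hence $E(\bar J_n)\le CR_n+2n^{-4}$, and Lemma 4 proves the first claim.

Now change one observation, and mark the new quantities by primes. We have $|Q_j-Q'_j|\le C/n$, while $Q_*$ and $Q'_*$ are at least $\rho_n/e$. Therefore $Q_j$ and $Q'_j$ are within a constant factor of each other, and $\|q-q'\|_\infty\le C/(nQ_*)$. Both $\pi$ and $\pi'$ are carried by $\{j:Q_j\le CQ_*\}$. By (16) and Lemma 6,

$$\|\bar f_n-\bar f'_n\|\le\frac2n+\Big\|\sum_j(\pi_j-\pi'_j)(f_{nh_j}-f_{nh_{j_*}})\Big\|\le\frac2n+CQ_*\|\pi-\pi'\|_1\le\frac{C4^{\log^*n}}n .$$

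The bounded difference inequality completes the proof. □
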